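# On the Strongest Cylindrical Column with a Given Number of Holes

Claude

*Autonomous unpublished manuscript*

**Abstract** – We study the linearized buckling load, in three dimensional isotropic elasticity, of a clamped or hinged cylinder of unit length. Its cross section is connected, has area $A$ and at most $k$ holes, and is bounded by finitely many algebraic arcs without outward cusps. We prove that, whatever the perimeter, the load does not exceed $CEA^{3/2}(k+1)^{1/2}$. When $A(k+1)$ is small we construct sections that attain this bound to within a factor $C\exp(C\sqrt{\log(k+1)})$, so both exponents are sharp.

For fixed $k$, small $A$, and a bound $L\ge C\sqrt A$ on the perimeter, we find the greatest load to be of order $E\min\{AL^2,A^{3/2}\}$. The unlimited gain that Cox and Overton [3] obtain in the rod model by lengthening the perimeter therefore ends when $L$ is of order $A^{1/4}$, unless the number of holes grows.

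## 1. Introduction

We take up a variant, due to Keller [8], of Lagrange's problem of the strongest column.

> Among cylinders of given length and volume, find the cross section that best resists buckling.

For a column of unit length with Young's modulus $E$ and section $\Omega$, the rod model gives the buckling load

$$\inf_u \frac{\int_0^1 EI(\Omega)|u''|^2\,dx}{\int_0^1|u'|^2\,dx}, \tag{1.1}$$

where $I(\Omega)$ is the least second moment of area. Among convex sections of area $A$ Keller named the equilateral triangle as the best, and Ting [12] supplied the proof. Its load is of order $EA^2$.

Cox and Overton [3, §8] found convexity too restrictive and proposed instead

$$\sup\{I(\Omega):\ |\Omega|=A,\ |\partial\Omega|\le L\}. \tag{1.2}$$

They exhibited a section with more than three times the triangle's moment, and observed that increasing $L$ makes the load (1.1) as large as one pleases.

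The sections favored by (1.2) have thin walls, however, and these may twist or distort in ways that (1.1) does not admit. To learn how much of the gain survives we allow every displacement $u$ of the body $\Omega\times(0,1)$, and put

$$\lambda_1(\Omega)=|\Omega|\,\inf_u\frac{\int \mathsf Ce(u):e(u)\,dx}{\int|\partial_3u|^2\,dx}. \tag{1.3}$$

Here $e(u)$ is the symmetric part of $\nabla u$ and $\mathsf C$ is the isotropic elasticity tensor. This is the classical linearized buckling load under a uniform axial stress. For its relation to nonlinear elasticity and to Korn's inequality see Grabovsky and Truskinovsky [7].

Much is known about particular families of columns. A circular tube in which Euler and local buckling are balanced carries a load of order $EA^{3/2}$, see Budiansky [2] or Farr [4]. The underlying three dimensional inequalities were proven by Grabovsky and Harutyunyan [6]. Lakes [10], Farr [4], and Farr and Mao [5] showed, by means of beam and shell approximations, that hierarchical structures do better still. These works optimize within a chosen family. We know of no earlier upper bound for (1.3) in terms of the area and topology of the section.

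We prove two things. First, every admissible section with at most $k$ holes satisfies

$$\lambda_1(\Omega)\le CEA^{3/2}(k+1)^{1/2}. \tag{1.4}$$

Thus ribs, lips, bulbs and corrugations, in any number and on any scale, improve on the tube by at most a constant factor as long as they close no new cells. Second, when $A(k+1)$ is small, (1.4) is attained up to a constant for fixed $k$, and up to a factor $k^{o(1)}$ as $k\to\infty$.

We state these results precisely in §2, prove (1.4) in §§3–4, and give the constructions in §§5–6.

## 2. The Optimal Design Problem

A *section* is a bounded, connected, open, semialgebraic set $\Omega\subset\mathbf R^2$ that satisfies an interior cone condition. All polygonal domains qualify. Our constants will depend neither on the cone nor on the number or degree of the boundary arcs. A *hole* is a bounded component of $\mathbf R^2\setminus\Omega$. The admissible designs are

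$$ad(A,k)=\{\text{sections of area } A \text{ with at most } k \text{ holes}\}.$$

In (1.3) we take $u\in H^1$ with either $u=0$ on both ends (clamped) or $u_1=u_2=0$ on both ends (hinged). Our results hold for both choices. The letters $c$ and $C$ denote positive constants that depend at most on the Poisson ratio $\nu\in(-1,1/2)$.

**Theorem 2.1.** *Every $\Omega\in ad(A,k)$ satisfies $\lambda_1(\Omega)\le CEA^{3/2}(k+1)^{1/2}$.*

**Theorem 2.2.** *If $A(k+1)\le c$ then there exists an $\Omega\in ad(A,k)$ for which*

$$\lambda_1(\Omega)\ge cEA^{3/2}(k+1)^{1/2}\,e^{-C\sqrt{\log(k+1)}}.$$

**Theorem 2.3.** *If $A\le c$ and $L\ge C\sqrt A$ then, for every $k\ge0$,*

$$cE\min\{AL^2,A^{3/2}\}\le\sup_{\substack{\Omega\in ad(A,k)\\ |\partial\Omega|\le L}}\lambda_1(\Omega)\le CE\min\{AL^2,A^{3/2}(k+1)^{1/2}\}.$$

We begin by reducing (1.3) to a problem on the section. For $v\in H^1(\Omega;\mathbf R^2)$, $w\in H^1(\Omega)$ and $r>0$ let

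$$Q_r(v,w)=\int_\Omega r^2|e(v)|^2+|\nabla w-v|^2+r^{-2}w^2\,dx,\qquad
\varepsilon(\Omega)=\inf_{0<r\le1}\ \inf_{v\ne0,\,w}\frac{Q_r(v,w)}{\int_\Omega|v|^2\,dx}.$$

One should think of $r$ as the axial wavelength, $v$ as the lateral displacement, and $w$ as the warping. Taking $r=1$, $v$ constant, and either $w=0$ or $w=v\cdot(x-x_0)$ with $x_0\in\Omega$, we find

$$\varepsilon(\Omega)\le\min\{1,(\operatorname{diam}\Omega)^2\}. \tag{2.1}$$

We shall often rescale. The pair $v(x/\gamma)$, $\gamma w(x/\gamma)$ on $\gamma\Omega$ has, at wavelength $r$, the same quotient as $(v,w)$ has on $\Omega$ at wavelength $r/\gamma$.

**Lemma 2.4.** *$cE|\Omega|\,\varepsilon(\Omega)\le\lambda_1(\Omega)\le CE|\Omega|\,\varepsilon(\Omega)$.*

Proof: The energy density $\mathsf Ce:e$ is comparable to $E|e|^2$. For the upper bound fix a nonzero $f\in C_0^\infty(0,1)$ and use the clamped displacement

$$u=\big(v\,f(x_3/r),\ -r^{-1}w\,f'(x_3/r)\big).$$

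It satisfies $\int|e(u)|^2\le Cr^{-1}Q_r(v,w)$ and $\int|\partial_3u|^2\ge cr^{-1}\int_\Omega|v|^2$.

For the lower bound it suffices to treat a hinged $u$. With $r_n=1/(n\pi)$ expand

$$(u_1,u_2)=\sum_{n\ge1}v_n\sin n\pi x_3,\qquad u_3=w_0-\sum_{n\ge1}r_n^{-1}w_n\cos n\pi x_3.$$

Parseval's identity gives

$$\int|e(u)|^2\ge\tfrac14\sum_{n\ge1}r_n^{-2}Q_{r_n}(v_n,w_n),\qquad
\int|\partial_3u|^2=\tfrac12\sum_{n\ge1}r_n^{-2}\int_\Omega|v_n|^2+r_n^{-2}w_n^2\,dx.$$

As $\varepsilon(\Omega)\le1$, the product of $\varepsilon(\Omega)$ with the last integral is at most $2Q_{r_n}(v_n,w_n)$. ∎

## 3. Slender Strands

Our first task is to find, in an arbitrary section, a slender piece that is attached to the remainder in only two places.

A *chord* of a planar domain is a component of its intersection with a line. An *$s$-strand* of $\Omega$ is a simply connected domain $\Lambda\subset\Omega$ whose boundary in $\Omega$ consists of two chords of $\Omega$, called its *ends*. We require that the ends have length at most $s/10$, that they lie at distance at least $s$ from each other, and that $\Lambda$ adjoin each of them from one side only.

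**Lemma 3.1.** *Let $G$ be either $\Omega$ or a strand of $\Omega$, and let $G$ have $j$ holes. Suppose that $n\ge2$ parallel lines, at mutual distance at least $s$, each meet $G$ in a nonempty set of length at most $s/10$. If $G$ is a strand, suppose also that they miss the closures of its ends. Then $G$ contains at least $n-3j-3$ disjoint $s$-strands of $\Omega$.*

Proof: The lines carry finitely many chords of $G$, and these are chords of $\Omega$. Join a point of $G$ before the first line to a point beyond the last by a path in $G$ that crosses no chord twice. From each line select one chord that the path crosses.

Form the connected graph whose edges are the $n$ selected chords and whose vertices are the pieces into which they cut $G$. If its cycle rank is $\beta$ then it has $n+1-\beta$ vertices. By Mayer–Vietoris the pieces have $j-\beta$ holes in all, and in particular $\beta\le j$.

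The path traverses each edge exactly once, so at most two vertices have degree one. Since $\sum(\deg-2)=2\beta-2$, at most $2\beta$ vertices have degree greater than two. The number of simply connected pieces of degree two is therefore at least

$$(n+1-\beta)-2-2\beta-(j-\beta)\ge n-3j-1.$$

As $n\ge2$, each such piece adjoins two distinct chords. At most two pieces adjoin an end of $G$, and the others are $s$-strands. ∎

**Lemma 3.2.** *Let $\Omega\in ad(A,k)$ and $s_0=(A(k+1))^{1/4}$. If $s_0\le c$ and $\operatorname{diam}\Omega>s_0$ then, for some $s\le s_0$, there is an $s$-strand $\Lambda$ with the following properties, where $a=|\Lambda|/s^2$.*

*(a) $a\le512\,s_0^2$.*

*(b) Every $s'$-strand of $\Omega$ with $s'\le s$ has area at least $a\,s'^2/2$.*

*(c) $\operatorname{diam}\Lambda\le12s$.*

Proof: Put $n=4(k+1)$ and $s_*=s_0/4n$. The projection of $\Omega$ on some axis contains an interval of length $s_0$. Divide this interval into $4n$ equal parts and retain every other one. Above at least $n$ of the retained parts $\Omega$ has area at most $A/n$. Above each of these lies a line that meets $\Omega$ in length at most $A/(ns_*)$, and this is at most $s_*/10$ once $640s_0^2\le1$.

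Lemma 3.1 now provides $k+1$ disjoint $s_*$-strands. One of them has area at most $A/(k+1)=256\,s_0^2s_*^2$.

Consider the infimum of $|\Lambda|/s^2$ over all $s\le s_*$ and all $s$-strands $\Lambda$. An $s$-strand contains a point at distance at least $s/2$ from both ends, so the cone condition makes this infimum positive. Choose $s$ and $\Lambda$ for which the ratio is at most twice the infimum. Then (a) and (b) hold.

Suppose that $\operatorname{diam}\Lambda>12s$. A projection of $\Lambda$ then contains six intervals of length $s$ at mutual distance at least $s$. The lines that meet the closure of an end, or meet $\Lambda$ in length greater than $s/10$, project to a set of measure at most $s/5+10as<s$. We may therefore apply Lemma 3.1 to $\Lambda$ with $n=6$. It yields three disjoint $s$-strands in $\Lambda$, one of which violates (b). ∎

## 4. The Upper Bound

We intend to bend the strand like a curved beam. The kinematics are those of thin-walled members, see Vlasov [13]. The difficulty is that a wall may wind through arbitrarily many turns, so that rotating it produces arbitrarily large warping. We overcome this by choosing the rotation that produces the *greatest* displacement. Its warping can be expressed through the displacements produced by competing rotations, and so can be no larger in order.

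Throughout this section $d=1/64$.

**Lemma 4.1.** *On $[0,b]$ let $t$ be Lipschitz and $y$ measurable, with $|t|,|y|\le12$, $|t'|\le1$, and $t(b)-t(0)\ge d$. Let $\Theta\subset[0,b]$ have measure at most $d/8$. Then there is a Lipschitz function $\varphi$ with*

$$\varphi(0)=\varphi(b)=0,\qquad |\varphi|,|\varphi'|\le C,\qquad \varphi'=0\ \text{ a.e. on }\Theta,$$

*for which the solutions of*

$$U'=y\varphi',\qquad V'=\varphi t',\qquad Y'=ty\varphi'+2y\varphi t' \tag{4.1}$$

*that vanish at $0$ satisfy $U(b)^2+V(b)^2=1$ and $|U|,|V|,|Y|\le C$. The constant does not depend on $b$.*

Proof: Let $\mathcal A$ consist of those $\varphi$ that vanish at $0$ and $b$ and satisfy $|\varphi|,|\varphi'|\le1$ and $\varphi'=0$ on $\Theta$. Let $D$ be the supremum of $|(U(b),V(b))|$ over $\mathcal A$.

The sets $\{t\le t(0)+d/4\}$ and $\{t\ge t(b)-d/4\}$ each have measure at least $d/4$. Choose in each a subset of measure $d/8$ that misses $\Theta$. Let $\varphi'$ be $1$ on the first subset, $-1$ on the second, and zero elsewhere. Then $V(b)=-\int t\varphi'\ge d^2/16$, and so $D\ge c$.

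We claim that for every $q\le b$ and every $\psi$ on $[0,q]$ with $|\psi|,|\psi'|\le1$,

$$\Big|\int_0^q y\psi'\Big|+\Big|\int_0^q\psi t'\Big|\le CD. \tag{4.2}$$

To see this, solve $\psi_1'=1_{\Theta^c}(\psi'+\psi-\psi_1)$ with $\psi_1(0)=0$. The difference $\chi=\psi-\psi_1$ obeys $\chi'=1_\Theta\psi'-1_{\Theta^c}\chi$, whence

$$|\chi(\sigma)|+\int_{[0,\sigma]\setminus\Theta}|\chi|\le1+|\Theta|\le2.$$

Thus $|\psi_1|,|\psi_1'|\le3$ and $\int_0^q|\chi|+|\chi'|\le C$. Now put

$$\psi_2(\sigma)=\psi_1(\sigma)\min\{1,\ |[\sigma,q]\setminus\Theta|\}$$

and extend it by zero to $[q,b]$. Then $\psi_2/6\in\mathcal A$, and on $[0,q]$ the functions $\psi_1$ and $\psi_2$ differ only on an interval of length at most two. Hence $\psi-\psi_2$ has $W^{1,1}(0,q)$ norm at most $C$, and the left side of (4.2) is at most $12D+C$. As $D\ge c$, the claim follows.

Choose $\varphi\in\mathcal A$ with $|(U(b),V(b))|\ge D/2$. From (4.2) we have $|U|,|V|\le CD$. Regarding $Y$, write

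$$Y'=y(t\varphi)'+yg,\qquad g=\varphi t'.$$

The integral of the first term is covered by (4.2). For the second we introduce

$$\psi(\sigma)=\int_0^\sigma e^{\xi-\sigma}g(\xi)\,d\xi,\qquad \bar y(\sigma)=\int_\sigma^q e^{\sigma-\xi}y(\xi)\,d\xi.$$

Since $g=\psi'+\psi$, Fubini's theorem gives

$$\int_0^q yg=\int_0^q y\psi'+\int_0^q(\bar y\varphi)\,t'.$$

The functions $\psi$ and $\bar y\varphi$ are bounded by $C$, as are their derivatives. So (4.2) yields $|Y(q)|\le CD$. It remains only to divide $\varphi$ by $|(U(b),V(b))|$. ∎

Proof of Theorem 2.1: By Lemma 2.4 we must show that $\varepsilon(\Omega)\le Cs_0^2$. In view of (2.1) we may assume that $s_0$ is small and $\operatorname{diam}\Omega>s_0$. Take the strand $\Lambda$ of Lemma 3.2 and rescale so that $s=1$ and $|\Lambda|=a$.

*The choice of direction.* For the line with normal direction $\theta$ and signed distance $t$ from the origin, let $\sum\tau^3$ be the sum of the cubed lengths of the chords of $\Lambda$ that it carries. Crofton's formula for the third powers of chords, see Santaló [11, Ch. 4], applied chord by chord, reads

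$$\int_0^\pi\!\!\int\sum\tau^3\,dt\,d\theta=3\,\big|\{(x,x')\in\Lambda^2:\ [x,x']\subset\Lambda\}\big|\le3a^2.$$

Fix a point on each end of $\Lambda$. For every direction within $\pi/3$ of the segment joining these points, the projections of the two ends are at least $\frac12-\frac2{10}>\frac14$ apart. For one of these directions

$$\int\sum\tau^3\,dt\le2a^2. \tag{4.3}$$

We choose Cartesian coordinates $(t,z)$ accordingly, with origin in $\Lambda$, so that one end lies in $t<0$ and the other in $t>1/4$. By Lemma 3.2(c), $|t|,|z|\le12$ on $\Lambda$.

*The tree of chords.* On deleting finitely many critical lines $t=\text{const}$, the semialgebraic set $\Lambda$ falls into finitely many bands

$$\{t\in J,\ |z-y(t)|<\tau(t)/2\},$$

see [1, §2.3]. Regard each band as an edge of length $|J|$, and identify endpoints of edges when their bands abut on a common chord. Each chord disconnects the simply connected set $\Lambda$, so the resulting graph $\mathcal T$ is a tree.

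We view $t$, $y$ and $\tau$ as functions on $\mathcal T$. Conversely, a Lipschitz function on $\mathcal T$ defines a function on $\Lambda$ with bounded gradient and vanishing $z$-derivative. Since $\int_{\mathcal T}\tau=a$, the set $\Theta=\{\tau>8a/d\}$ has length at most $d/8$.

For $j=1,\dots,8$ choose a noncritical level $t_j\in((2j-1)d,\,2jd)$ whose line meets $\Lambda$ in length at most $2a/d\le d/10$. Follow the simple path in $\mathcal T$ from a point near the first end to a point near the second, and let $p_j$ be its first visit to the level $t_j$. Each end has a connected one-sided neighborhood that misses $0\le t\le1/4$. Hence the first end lies wholly before $p_1$ and the second wholly beyond $p_8$.

The part $\Lambda_j$ of $\Lambda$ between the chords $p_j$ and $p_{j+1}$ is therefore a $d$-strand of $\Omega$. By Lemma 3.2(b),

$$|\Lambda_j|\ge ca,\qquad j=1,\dots,7. \tag{4.4}$$

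*The rotation.* For $j=1,3,5,7$ apply Lemma 4.1 to the path $[p_j,p_{j+1}]$, parametrized by length, and call the result $\varphi_j$. Put $\varphi=\sum c_j\varphi_j$ on $[p_1,p_8]$, and solve (4.1) with zero data at $p_1$. We have four coefficients at our disposal, so we may arrange that

$$U(p_8)=V(p_8)=Y(p_8)=0,\qquad \max|c_j|=1.$$

Any other point $p'$ of $\mathcal T$ has a nearest point $p$ on $[p_1,p_8]$. We set

$$\varphi(p')=\varphi(p)\max\{0,\ 1-|[p,p']\setminus\Theta|\}$$

and continue $U,V,Y$ by (4.1). Along $[p,p']$ the function $\varphi$ vanishes beyond distance two from $p$. So $\varphi,\varphi',U,V,Y$ are bounded by $C$ on all of $\mathcal T$, and $\varphi'=0$ on $\Theta$. All of these functions vanish before $p_1$ and beyond $p_8$.

*The buckling mode.* Define on $\Lambda$

$$v=(U-z\varphi,\ V),\qquad w=tU+zV-Y,$$

and extend both by zero to $\Omega$. From (4.1) we have $U_t=y\varphi_t$, $V_t=\varphi$ and $Y_t=ty\varphi_t+2y\varphi$. Consequently

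$$e_{tt}(v)=(y-z)\varphi_t,\qquad e_{tz}(v)=e_{zz}(v)=0,\qquad \nabla w-v=\big(2(z-y)\varphi,\ 0\big).$$

As $\tau\le Ca$ off $\Theta$, integration along the chords, together with (4.3), gives

$$\int|e(v)|^2=\tfrac1{12}\int_{\mathcal T}\tau^3\varphi'^2\le Ca^3,\qquad
\int|\nabla w-v|^2=\tfrac13\int_{\mathcal T}\tau^3\varphi^2\le Ca^2,\qquad \int w^2\le Ca.$$

On each of $\Lambda_2,\Lambda_4,\Lambda_6$ the field $v$ is constant. In the list $0,\ v|_{\Lambda_2},\ v|_{\Lambda_4},\ v|_{\Lambda_6},\ 0$ consecutive entries differ by vectors of length $|c_1|,|c_3|,|c_5|,|c_7|$. One entry thus has length at least $1/2$, and (4.4) gives $\int|v|^2\ge ca$.

Returning to the original scale we find

$$\varepsilon(\Omega)\le C\Big(\frac{r^2a^2}{s^2}+a+\frac{s^2}{r^2}\Big),\qquad 0<r\le1.$$

The choice $r=\min\{1,s/\sqrt a\}$ yields $\varepsilon(\Omega)\le C(a+s^2)\le Cs_0^2$. ∎

## 5. Sections Without Holes

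We now show that half of a tube attains the order $A^{3/2}$. The corresponding estimate for a closed tube is in [6]. We give a direct proof that allows for the free edges.

From here on $\|\cdot\|$ denotes the *root mean square* over the domain in question, and

$$X=\|e(v)\|,\qquad S=\|\nabla w-v\|.$$

Let $G$ be the ring $1-\delta<|x|<1+\delta$ or its upper half, where $\delta\le\delta_0$ and $\delta_0$ is a small absolute constant. For each $h\le\delta$ we may cover $G$, with bounded overlap, by polar rectangles in $G$ whose sides are comparable to $h$. Each such patch is star-shaped with respect to a disc of radius $ch$. Korn's inequality [9] therefore provides on each patch an infinitesimal rigid motion $R$ with

$$\|v-R\|+h\|\nabla(v-R)\|\le Ch\|e(v)\|.$$

We draw three consequences. First, let $\zeta$ be a cutoff function on the disc just mentioned. As $\operatorname{div}R=0$,

$$\int\zeta|R|^2=\int\zeta R\cdot(R-\nabla w)-\int w\,R\cdot\nabla\zeta.$$

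This bounds $R$ on the patch, and summing over the patches we obtain, on $G$,

$$\|v\|\le C(hX+S+\|w\|/h),\qquad 0<h\le\delta. \tag{5.1}$$

Next take a chain of about $1/\delta$ overlapping patches of size $\delta$. The means of a function $f$ over neighboring patches differ by at most $C\delta$ times the root mean square of $\nabla f$ over the two. Summing along the chain gives

$$\|f-f_G\|+|f_B-f_G|\le C\|\nabla f\|, \tag{5.2}$$

where subscripts denote means and $B$ is any disc of radius $\delta$ in $G$.

Likewise, the gradients of neighboring rigid motions differ by at most $C$ times the local root mean square of $e(v)$. Summing these, and then using (5.2), we find a single rigid motion $R$ for which, on $G$,

$$\|v-R\|+\|\nabla(v-R)\|\le CX/\delta. \tag{5.3}$$

**Lemma 5.1.** *On $G$, for all $v$, $w$ and $r>0$,*

$$\int_G|v|^2\,dx\le C\max\{\delta^{-1},r^2\}\,Q_r(v,w).$$

Proof: It suffices to treat the half ring. When $r\le\sqrt\delta$ the claim follows from (5.1) with $h=\min\{r,\delta\}$.

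For larger $r$ we use polar coordinates $(\rho,\theta)$, in which

$$\partial_\rho v_\rho=e_{\rho\rho},\qquad \partial_\theta v_\theta=\rho e_{\theta\theta}-v_\rho,\qquad \partial_\theta v_\rho=2\rho e_{\rho\theta}+v_\theta-\rho\,\partial_\rho v_\theta.$$

Take $\kappa\in C_0^\infty(1-\delta,1+\delta)$ with $\int\kappa=1$, $|\kappa|\le C/\delta$ and $|\kappa'|\le C/\delta^2$. Define the following functions of $\theta$:

$$f_0=\int\frac{\kappa w}{\rho}\,d\rho,\qquad f_1=\int\kappa v_\theta\,d\rho,\qquad f_2=\int\kappa v_\rho\,d\rho,\qquad f_3=\int(2\kappa+\rho\kappa')v_\theta\,d\rho.$$

Since $\int(2\kappa+\rho\kappa')g\,d\rho=\int\kappa(g-\rho\,\partial_\rho g)\,d\rho$ for any $g$, we have, with errors measured in $L^2(0,\pi)$,

$$f_0'=f_1+O(S),\qquad f_1'=-f_2+O(X),\qquad f_2'=f_3+O(X),\qquad f_3'=-f_2+O(X/\delta).$$

Given $0<\mu\le1$, put $F_i=\mu^{i-2}f_i$ and use $\theta/\mu$ as the variable. The homogeneous system becomes

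$$F_0'=F_1,\qquad F_1'=-F_2,\qquad F_2'=F_3,\qquad F_3'=-\mu^2F_2.$$

For no $\mu\in[0,1]$ does it possess a nonzero solution with $F_0\equiv0$. By compactness and variation of constants, on a unit interval the $L^2$ norm of $F$ is bounded, uniformly in $\mu$, by those of $F_0$ and the errors. Summing over such intervals gives

$$\|f_1\|+\|f_2\|\le C\big(\|w\|/\mu^2+S/\mu+X+\mu^2X/\delta\big). \tag{5.4}$$

The field $v$ differs from its radial average $\int\kappa v\,d\rho$ by at most $C\delta\|\nabla v\|$ in norm. By (5.3) this is at most $C(X+\delta\|v\|)$. For small $\delta_0$ the right side of (5.4) thus bounds $\|v\|$ as well. When $r\ge\sqrt\delta$ the claim follows on taking $\mu^2=\min\{1,r\sqrt\delta\}\ge\delta$. ∎

Proof of Theorem 2.3: The upper bound follows from Theorem 2.1, Lemma 2.4 and (2.1), since $\operatorname{diam}\Omega\le L$.

For the lower bound dilate the half ring by $\gamma$. The result has no holes, area $2\pi\delta\gamma^2$, and perimeter at most $8\gamma$. By Lemma 5.1 it has $\varepsilon\ge c\min\{\delta,\gamma^2\}$. We take

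$$\gamma=\min\{L/8,A^{1/4}\},\qquad \delta=\frac{A}{2\pi\gamma^2}\ge\frac{\sqrt A}{2\pi}.$$

The hypotheses on $A$ and $L$ ensure that $\delta\le\delta_0$, and Lemma 2.4 completes the proof. ∎

## 6. Sections With Many Holes

We arrange small thin rings along a hierarchical truss. The idea of hierarchy is taken from [10], [4] and [5]. Our concern is to lose no more than a constant factor at each level, and for this we work first with nodal values.

Fix integers $N\ge3$ and $n\ge1$, and put $h_j=N^{-j}$. Let $\mathcal F_0$ consist of one equilateral triangle of unit side. To form $\mathcal F_{j+1}$, divide each triangle of $\mathcal F_j$ into $N^2$ equal triangles and retain the $6N-9$ that meet its boundary.

Suppose that values $v(p)\in\mathbf R^2$ and $w(p)\in\mathbf R$ are given at the vertices of $\mathcal F_n$. These include the vertices of every earlier $\mathcal F_j$. To a side $pq$ in $\mathcal F_j$, with unit tangent $\eta=(q-p)/h_j$, we assign the strain and the shear

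$$\frac{\eta\cdot(v(q)-v(p))}{h_j},\qquad \frac{w(q)-w(p)}{h_j}-\eta\cdot\frac{v(p)+v(q)}2.$$

On each triangle take the greatest modulus of, respectively, the strains, the shears, the values of $w$, and the values of $v$. Denote the root mean squares of these four quantities over $\mathcal F_j$ by $X_j,S_j,W_j,V_j$, and put

$$M_j(\mu)=\mu X_j+S_j+W_j/\mu.$$

**Lemma 6.1.** *$V_n\le C^nN^2M_n(\mu)$ whenever $h_n\le\mu\le1$.*

Proof: A side in $\mathcal F_j$ consists of $N$ sides in $\mathcal F_{j+1}$, which belong to $N$ distinct retained triangles. Let $\bar x$ and $\bar s$ be the mean moduli of their strains and shears.

The strain of the long side is at most $\bar x$ in modulus. Along this side $\eta\cdot v$ varies by at most $h_j\bar x$, so its shear is at most $\bar s+h_j\bar x$. Moreover, $w$ differs along it from an affine function by at most $h_j\bar s+h_j^2\bar x$. The end values of an affine function are bounded by $C$ times its mean modulus at $N+1$ equally spaced points. Hence

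$$X_j\le CX_{j+1},\qquad S_j\le C(S_{j+1}+h_jX_{j+1}),\qquad W_j\le C(W_{j+1}+h_jS_{j+1}+h_j^2X_{j+1}),$$

and so

$$M_j(\mu)\le CM_{j+1}(\mu),\qquad \mu\ge h_j. \tag{6.1}$$

If the strains, the shears and $w$ all vanish on a single triangle, then $v$ is a rigid motion with no tangential component along any side, and so $v=0$. By linear algebra and scaling,

$$V_j\le CM_j(h_j). \tag{6.2}$$

On a triangle of $\mathcal F_{j+1}$ the values of $v$ differ from those of a rigid motion by at most $Ch_{j+1}$ times the greatest strain. For two triangles with a common side and a common parent, these rigid motions differ, throughout the parent, by at most $Ch_j$ times the sum of the two greatest strains. The $6N-9$ children of a parent are connected through their sides. All their nodal values thus agree with one rigid motion to within $Ch_j$ times the sum of their greatest strains. That motion is in turn bounded by its values at the corners of the parent. Therefore

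$$V_{j+1}\le C(V_j+Nh_jX_{j+1}). \tag{6.3}$$

Iterating (6.3), and then using (6.2) and (6.1), we find for each $j$

$$V_n\le C^n(V_j+Nh_jX_n)\le C^nN\,M_n(h_j).$$

Finally, choose $j$ with $h_j\le\mu\le Nh_j$, so that $M_n(h_j)\le NM_n(\mu)$. ∎

For each triangle of $\mathcal F_n$ take the copy of the ring of §5, dilated by $h_n/\sqrt3$, whose middle circle is the circumcircle of the triangle. Let $\Omega_\delta$ be the union of these $m=(6N-9)^n$ rings. It is connected, and is a section in the sense of §2.

Each ring meets a bounded number of others. The $2m$ boundary circles therefore form an arrangement with at most $Cm$ vertices, edges and faces. It follows that $\Omega_\delta$ has at most $C_1m$ holes, for some absolute $C_1\ge1$. The bounded overlap also shows that its area is comparable to $m\delta h_n^2$.

**Lemma 6.2.** *On $\Omega_\delta$, for all $v$, $w$ and $r>0$,*

$$\int_{\Omega_\delta}|v|^2\,dx\le C^nN^4\max\{\delta^{-1},r^2\}\,Q_r(v,w).$$

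Proof: When $r\le h_n/\sqrt\delta$ we apply Lemma 5.1 to each ring and sum.

Otherwise, assign to each vertex of $\mathcal F_n$ the means of $v$ and $w$ over the disc of radius $\delta h_n/\sqrt3$ about it. This disc lies in the ring of every triangle having that vertex.

Consider one ring, rescaled to unit radius and centered at the origin. Let $R=\xi+\omega x^\perp$ be the rigid motion in (5.3). By (5.2) the three nodal values of $v$ differ from those of $R$ by at most $CX/\delta$. So the strains of the triangle are at most $CX/\delta$, and

$$\|v\|\le C\big(\max_p|v(p)|+X/\delta\big).$$

Both $\nabla w\cdot x^\perp$ and $\xi\cdot x^\perp$ have mean zero over the ring, whence $|\omega|\le C(S+X/\delta)$. By (5.2) again, for a suitable constant $w_0$ the pair $(v,w)$ lies within $C(S+X/\delta)$ of $(\xi,\ w_0+\xi\cdot x)$, both in norm and at the nodes. The latter pair has no shear, and $|w_0|+|\xi|\le C\|w_0+\xi\cdot x\|$. Thus the shears of the triangle are at most $C(S+X/\delta)$, and its values of $w$ are at most $C(\|w\|+S+X/\delta)$.

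We now undo the scaling and sum over the rings. With norms taken over $\Omega_\delta$, and for $\mu\ge h_n$,

$$M_n(\mu)\le C(\mu X/\delta+S+\|w\|/\mu),\qquad \|v\|\le C(V_n+\mu X/\delta).$$

Lemma 6.1 then gives

$$\|v\|\le C^nN^2(\mu X/\delta+S+\|w\|/\mu),\qquad h_n\le\mu\le1,$$

and we take $\mu=\min\{1,r\sqrt\delta\}$. ∎

Proof of Theorem 2.2: For $k$ below any fixed constant the half ring of §5 suffices. For large $k$ take

$$n=\lfloor\sqrt{\log k}\rfloor,\qquad N=\lfloor(k/C_1)^{1/n}/6\rfloor.$$

Then $\Omega_\delta$ has at most $k$ holes, and

$$3\le N\le e^{2\sqrt{\log k}},\qquad c\,12^{-n}k\le N^n\le k.$$

Let $\Omega=\sqrt\delta\,\Omega_\delta$. Wavelengths $r\le1$ on $\Omega$ correspond to wavelengths at most $\delta^{-1/2}$ on $\Omega_\delta$. So Lemma 6.2 gives

$$\varepsilon(\Omega)\ge C^{-n}N^{-4}\delta.$$

The area of $\Omega$ is continuous in $\delta$ and satisfies

$$c\,\delta^2N^{-n}\le|\Omega|\le C\,6^n\delta^2N^{-n}.$$

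As $A(k+1)$ is small and $N^n\le k$, some $\delta\le\delta_0$ gives $|\Omega|=A$. For this value $\delta^2\ge c\,72^{-n}Ak$. Hence $\varepsilon(\Omega)\ge c\sqrt{Ak}\,e^{-C\sqrt{\log k}}$, and Lemma 2.4 completes the proof. ∎

## 7. Concluding Remarks

For a column of length $\ell$, Theorem 2.1 reads

$$\lambda_1(\Omega)\le CEA^{3/2}(k+1)^{1/2}/\ell.$$

Equivalently, a cylinder that withstands the compressive strain $\lambda_1/EA$ must have at least $c\,(\lambda_1/EA)^2\ell^2/A-1$ holes.

With the number of holes fixed and $A/\ell^2$ small, Theorem 2.3 shows that the best load grows like $EAL^2/\ell^2$ until $L$ is of order $A^{1/4}\ell^{1/2}$, and gains at most a constant factor thereafter. At that point the improvement over the Euler load of Keller's triangle is of order $\ell/\sqrt A$.

We have not determined the best constants, nor closed the gap $e^{C\sqrt{\log k}}$ between Theorems 2.1 and 2.2 as $k\to\infty$. Our results concern the linearized load of a perfect cylinder. As the sections of §§5–6 are made of thin curved shells, one expects them to be sensitive to imperfections, an effect we have not estimated.

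## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[2] B. Budiansky, *On the minimum weights of compression structures*, Int. J. Solids Struct., 36(1999), pp. 3677–3708.

[3] S. J. Cox and M. L. Overton, *On the optimal design of columns against buckling*, Technical Report TR90-13, 1990; SIAM J. Math. Anal., 23(1992), pp. 287–325. Section numbers refer to the report.

[4] R. S. Farr, *Fractal design for an efficient shell strut under gentle compressive loading*, Phys. Rev. E, 76(2007), 056608.

[5] R. S. Farr and Y. Mao, *Fractal space frames and metamaterials for high mechanical efficiency*, Europhys. Lett., 84(2008), 14001.

[6] Y. Grabovsky and D. Harutyunyan, *Exact scaling exponents in Korn and Korn-type inequalities for cylindrical shells*, SIAM J. Math. Anal., 46(2014), pp. 3277–3295.

[7] Y. Grabovsky and L. Truskinovsky, *The flip side of buckling*, Contin. Mech. Thermodyn., 19(2007), pp. 211–243.

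[8] J. B. Keller, *The shape of the strongest column*, Arch. Rat. Mech. Anal., 5(1960), pp. 275–285.

[9] V. A. Kondratiev and O. A. Oleinik, *Boundary-value problems for the system of elasticity theory in unbounded domains. Korn's inequalities*, Russian Math. Surveys, 43(1988), pp. 65–119.

[10] R. Lakes, *Materials with structural hierarchy*, Nature, 361(1993), pp. 511–515.

[11] L. A. Santaló, *Integral Geometry and Geometric Probability*, Addison–Wesley, Reading, MA, 1976.

[12] T. W. Ting, *An isoperimetric inequality for moments of inertia of plane convex sets*, Trans. Amer. Math. Soc., 107(1963), pp. 421–431.

[13] V. Z. Vlasov, *Thin-Walled Elastic Beams*, 2nd ed., Israel Program for Scientific Translations, Jerusalem, 1961.
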